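# Three synchronous updates attain the optimal order of capacity in dense associative memory networks of degree at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Zhang and Mao bounded the number of random messages that a dense associative memory (DAM) network retrieves from noisy probes in one update, and left the analysis of several updates open. We determine the order of the $k$-step capacity when the weights may be chosen freely, for every degree $n\ge3$ and every $k\ge3$. We construct a DAM network with $N$ neurons, real memory vectors and an external field that stores $c_nN^{n-1}$ uniformly random messages as strict local minima of its energy. With probability tending to one, three synchronous updates recover a given message exactly from a randomly corrupted probe. The same network works at every fixed noise level $\delta<1/2$. Thus both the logarithmic loss and the factor $(1-2\delta)^{2(n-1)}$ of the one-step formula can be removed. No energy of degree $n$ does better by more than a factor depending on $n$.

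*Keywords:* Hopfield network; DAM networks; Capacity; Multi-step retrieval

## 1. Introduction

A Hopfield network [1] stores messages $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ in a quadratic energy function of $N$ binary neurons. Retrieval starts from a corrupted message, called a probe, and each neuron repeatedly takes the value that the energy favours. Krotov and Hopfield [2] enlarged the capacity by raising the degree. Their dense associative memory (DAM) network has the energy

$$H(\sigma)=-\sum_{\mu=1}^M\langle\xi^\mu,\sigma\rangle^n. \tag{1}$$

Bao, Zhang and Mao [3] studied (1) when each bit of the probe is flipped with probability $\delta$. For the one-step capacity $C_\delta$ they gave the bounds

$$\frac{(1-2\delta)^{2(n-1)}N^{n-1}}{-\ln(2\pi\varepsilon^2)\,(2n-3)!!}<C_\delta<\frac{(1-2\delta)^{2(n-1)}N^{n-1}}{2(2n-3)!!}. \tag{2}$$

Their calculation controls the error probability $\varepsilon$ of one neuron. With their choice $\varepsilon=1/N$, the lower bound has order $N^{n-1}/\ln N$. They also defined the $k$-step capacity and examined it by simulation.

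An energy of degree $n$ has enough coefficients for order $N^{n-1}$ messages. The lower bound in (2) falls short of this in two respects. It loses a logarithm, and it degrades as the noise grows. Extra updates alone cannot remove the logarithm from (1), since it is already needed to keep the messages stable [2].

In this paper we show that, for $n\ge3$, both losses disappear after **three** synchronous updates if the memory vectors and an external field are chosen suitably. The number of neurons, the degree and the update rule are unchanged.

The network does not reduce the errors gradually. It detects that the probe is noisy, computes a sparse address of the message, erases the noisy data, and writes the message from its address. The neurons that hold the message also serve as the workspace.

The proofs of the four lemmas are in the Appendices.

## 2. Dense associative memory and capacity definition

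### 2.1. DAM networks

An *energy of degree $n$* is a polynomial $H$ of degree at most $n$ on $\{\pm1\}^N$. Write $G=-H$ in multilinear form, and call $\partial_iG$ the *field* at neuron $i$. The update rule of [3] is

$$T=(T_1,\dots,T_N),\qquad T_i(\sigma)=\operatorname{sign}\big(H_{i^-}(\sigma)-H_{i^+}(\sigma)\big)=\operatorname{sign}\partial_iG(\sigma),$$

where $H_{i^\pm}$ is the energy with $\sigma_i$ set to $\pm1$. We put $\operatorname{sign}0=+1$. All neurons are updated simultaneously.

Our upper bounds hold for all energies of degree $n$. Our construction needs only energies of the DAM form

$$H(\sigma)=-\sum_{r=1}^R\langle\zeta^r,\sigma\rangle^n-\langle\beta,\sigma\rangle,\qquad \zeta^r,\beta\in\mathbb R^N,\quad R\le2^{n-1}\binom N{n-1}. \tag{3}$$

**Lemma 1.** *Let $G$ be the sum of a linear form and a homogeneous multilinear polynomial of degree $n$. There is an energy (3) whose field is nonzero and has the sign of $\partial_iG(\sigma)$ whenever $\partial_iG(\sigma)\ne0$.*

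### 2.2. Definition of capacity

The messages are independent and uniform on $\{\pm1\}^N$. The probe $\bar\xi^\mu$ is a *$\delta$-perturbation* of $\xi^\mu$: each bit is flipped independently with probability $\delta$. A *storage rule* assigns an energy of degree $n$ to the messages. It may use its own randomness, but it does not see the probe.

The *optimal $k$-step capacity* $C^{(k)}_{\delta,\varepsilon}$ is the largest $M$ for which some storage rule satisfies

$$\Pr\big(T^k(\bar\xi^\mu)\ne\xi^\mu\big)<\varepsilon\quad\text{for every }\mu, \tag{4}$$

$$\Pr\big(\exists\nu:\ T(\xi^\nu)\ne\xi^\nu\big)<\varepsilon. \tag{5}$$

Condition (4) is the $k$-step $(\delta,\varepsilon)$-retrievability of [3]. We add (5) so that the network stays at the message it has retrieved.

## 3. Capacity theorem and proof

**Theorem 1.** *For every $n\ge3$ there is $c_n>0$ such that, for all fixed $k\ge3$, $\delta\in[0,1/2)$ and $\varepsilon\in(0,1)$, and all large $N$,*

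$$\lfloor c_nN^{n-1}\rfloor\ \le\ C^{(k)}_{\delta,\varepsilon}\ \le\ (2+o(1))\frac{N^{n-1}}{(n-1)!}.$$

The upper bound is a classical counting argument [4,5]. The lower bound comes from the following construction, which also allows the noise level to approach $1/2$.

**Theorem 2.** *For every $n\ge3$ there are $c_n>0$ and a storage rule, producing energies of the form (3), with the following property. Fix $0<\delta_0<1/2$ and $0<\gamma<1/(2n-2)$. Uniformly over $M\le c_nN^{n-1}$, $\mu\le M$ and*

$$\delta_0\le\delta\le\tfrac12-N^{-\gamma},$$

*with probability $1-o(1)$ all messages are strict local minima of $H$ and $T^3(\bar\xi^\mu)=\xi^\mu$.*

Neither the rule nor $c_n$ depends on $\delta$, $\delta_0$ or $\gamma$. At fixed $\delta$, the gain over the lower bound in (2) with $\varepsilon=1/N$ has order $(1-2\delta)^{-2(n-1)}\ln N$. At $\delta=1/2-N^{-\gamma}$, the network exceeds even the upper expression in (2), by a factor of order $N^{2\gamma(n-1)}$. This exponent can be arbitrarily close to $1$.

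Throughout, $d=n-1\ge2$ and $m=1-2\delta$.

### 3.1. Proof of Theorem 1

Theorem 2 gives the lower bound, because strict local minima are fixed points of $T$. This also covers $\delta=0$.

For the upper bound, $\partial_1G$ is a linear combination of $D=\sum_{j\le d}\binom{N-1}j$ monomials in $\sigma_2,\dots,\sigma_N$. Ties can be removed by adding a small constant. Condition on these coordinates of all messages. By Cover's bound [4], at most $2\sum_{j<D}\binom{M-1}j$ sequences $(T_1(\xi^\nu))_\nu$ are possible. The sequence $(\xi^\nu_1)_\nu$ is still uniform. Hence all messages are fixed with probability at most $\Pr(\mathrm{Bin}(M-1,\frac12)<D)$, and (5) forces $M\le(2+o(1))D$. ∎

**Remark.** The order $N^{n-1}$ is optimal under (4) alone, for fixed $k$, $\delta>0$ and $\varepsilon<\mathsf h(\delta)$, where $\mathsf h$ is the binary entropy. To see this, let $D'=\sum_{j\le n}\binom Nj$, assume $MN\ge D'$, and draw one probe for each message.

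By the Sauer–Shelah lemma, one update of $M$ given states has at most $(eMN/D')^{D'}$ outcomes as $H$ varies. So $k$ updates have at most $(eMN/D')^{kD'}$ outcomes. Given the probes, the messages have entropy $\mathsf h(\delta)MN$. Fano's inequality yields

$$\mathsf h(\delta)MN\le kD'\log_2(eMN/D')+M(1+\varepsilon N),$$

and therefore $MN=O(D')$.

### 3.2. Preparations for Theorem 2

Let $L$ be the largest multiple of $4$ with $4nL\le N$. Choose three disjoint sets of neurons, called registers. The registers $V$ and $W$ each consist of $n$ blocks of $L$ neurons. The register $U$ consists of $d$ blocks of $L$ pairs of neurons. Write $x=\bar\xi^\mu$. Retrieval will proceed as follows, where marked states and the blank state $b$ are defined in Section 3.3.

| Time | $V$ | $U$ | $W$ | Other neurons |
|---|---|---|---|---|
| 0 | probe | probe | probe | probe |
| 1 | marked | address of $\xi^\mu$ | arbitrary | arbitrary |
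| 2 | blank | all $+1$ | correct | arbitrary |
| 3 | correct | correct | correct | correct |

Put

$$\ell=\ln L,\qquad\lambda=\exp(\ell^{1/4}),\qquad\omega=2^{-\sqrt\ell}.$$

In the list $\ell,\lambda,1/\omega,L$, every fixed power of one term is negligible compared with the next term. We write "w.h.p." for probability $1-o(1)$, uniformly in $M,\mu,\delta$. Implied constants may depend on $n,\delta_0,\gamma$.

**Tensors.** A *point* is $z=(z_1,\dots,z_n)$ with $z_a\in\{\pm1\}^L$. Let $\hat z_a=z_a/\sqrt L$ and $\tau(z)=\hat z_1\otimes\dots\otimes\hat z_n$. Tensor norms are Euclidean. For $u\in\mathbb R^L$, let $J_a(z)u$ be $\tau(z)$ with its $a$-th factor replaced by $u$.

The *tangent space* $\mathcal T(z)$ is the sum of the ranges of the isometries $J_a(z)$. It is the orthogonal sum of $\mathbb R\tau(z)$ and the spaces $J_a(z)z_a^\perp$. Its orthogonal projection is therefore

$$\Pi(z)=\sum_{a=1}^nJ_a(z)J_a(z)^\top-d\,\tau(z)\tau(z)^\top. \tag{6}$$

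For a tensor $S$, the polynomial $L\langle S,\tau(z)\rangle$ has at neuron $i$ of block $a$ the field

$$g_i(S,z)=\sqrt L\,\langle S,J_a(z)e_i\rangle.$$

This field depends on $S$ only through $\Pi(z)S$. It equals the bit of $z$ at neuron $i$ when $\Pi(z)S=\tau(z)$.

**Lemma 2.** *There is $\alpha=\alpha(n)\in(0,40^{-d}]$ such that, for $K\le\alpha L^d$ independent uniform points $z^1,\dots,z^K$, w.h.p.*

$$\frac12\sum_\nu\|t_\nu\|^2\le\Big\|\sum_\nu t_\nu\Big\|^2\le\frac32\sum_\nu\|t_\nu\|^2\qquad\text{for all }t_\nu\in\mathcal T(z^\nu). \tag{7}$$

Suppose that a family of subspaces satisfies (7), and let $A$ be the sum of their projections. The nonzero eigenvalues of $A$ lie in $[1/2,3/2]$. Any prescribed projections $t_\nu$ are attained by exactly one tensor in the span, namely $A^+\sum_\nu t_\nu$, where $A^+$ is the pseudo-inverse. We call this tensor the *interpolant*. It is the solution of least norm, and

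$$\|\text{interpolant}\|^2\le2\sum_\nu\|t_\nu\|^2. \tag{8}$$

**Lemma 3.** *In Lemma 2, put $A=\sum_\nu\Pi(z^\nu)$ and $Z_\nu=A^+\tau(z^\nu)$. Fix a block $c$ and a unit vector $u\in\mathbb R^L$. For large $L$, outside an event of probability at most $L^{-2}$, (7) implies*

$$\sum_\nu\langle Z_\nu,S\rangle^2\le\omega\|S\|^2$$

*for every product tensor $S$ whose $c$-th factor is $u$.*

**Lemma 4.** *Let $y_1,\dots,y_d\in\mathbb R^L$ have independent discrete entries, none of which takes any one value with probability above $1/2$. A fixed subspace of dimension less than $(L/2)^d$ contains $y_1\otimes\dots\otimes y_d$ with probability at most $d\,2^{-L/2}$.*

We also use three standard facts. In the first two, $f(z)=\langle S,\hat z_1\otimes\dots\otimes\hat z_d\rangle$ for a fixed tensor $S$.

* **(F1)** For uniform $z$, we have $\mathbb Ef^2=L^{-d}\|S\|^2$ and $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$. Moreover, $|f|\le\ell^dL^{-d/2}\|S\|$ except with probability $e^{-\Omega(\ell^2)}$. This is hypercontractivity [6, Chapter 9].
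* **(F2)** If $z$ is a $\delta$-perturbation of a fixed $z'$, then $\mathbb Ef(z)=m^df(z')$ and $\operatorname{Var}f(z)\le d\|S\|^2/L$. Indeed, the variance over one block is at most $\|S\|^2/L$, and the Efron–Stein inequality applies.
* **(F3)** If $e^{O(L)}$ centred Rademacher or Gaussian sums each have variance at most $s^2$, then w.h.p. all of them are $O(s\sqrt L)$. This follows from their subgaussian tails and a union bound.

We take $c_n=\alpha(5n)^{-d}$, so that $M+1\le\alpha L^d$ for large $N$. The objects constructed below exist w.h.p. If one does not, the rule outputs $H=0$.

### 3.3. Erasing a noisy probe

In this subsection all states are restricted to $V$. We build an energy that keeps the messages stable, but sends the probe in two updates to a state where every field vanishes.

Choose a uniform point $b$, the *blank state*. Split each block into consecutive pairs. Obtain $p$ from $b$ by negating one uniformly chosen bit in each pair, independently. Then $\langle p_a,b_a\rangle=0$ for every block $a$. Choose $\theta$ uniformly in $[1-2/\ell,\,1-1/\ell]$. Put

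$$P_a(\sigma)=\langle p_a,\sigma_a\rangle/L,\qquad B_a(\sigma)=\langle b_a,\sigma_a\rangle/L.$$

Call $\sigma$ *marked* if $P_a(\sigma)\ge\ell^{-n}$ and $|B_a(\sigma)|\le\lambda^{-1/5}$ for all $a$.

Apply Lemma 2 to $b,\xi^1,\dots,\xi^M$, and let $Z$ be the interpolant with

$$\Pi(\xi^\nu)Z=\tau(\xi^\nu)\quad(1\le\nu\le M),\qquad\Pi(b)Z=-\theta\sum_aJ_a(b)\hat p_a.$$

Define

$$G_1(\sigma)=L\langle Z,\tau(\sigma)\rangle+\theta\langle p,\sigma\rangle+Y(\sigma),\qquad Y=\frac{L^{1+d/2}}\lambda\sum_aB_a\prod_{c\ne a}P_c.$$

The bias $\theta p$ is slightly too weak to move a message. Noise weakens some of the fields, and there the bias wins and marks the state. The term $Y$ then erases it.

**Proposition 1.** *W.h.p. the following hold.*

*(a) $\xi_i^\nu\,\partial_iG_1(\xi^\nu)>0$ for all $\nu$ and $i\in V$, and $\nabla G_1(b)=0$.*

*(b) Every $\sigma$ with $\sigma_i\,\partial_iG_1(x)\ge0$ for all $i\in V$ is marked.*

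*(c) $b_i\,\partial_iG_1(\sigma)>0$ for all marked $\sigma$ and all $i\in V$.*

*Proof.* For neuron $i$ of block $a$,

$$\partial_iY=\frac{L^{d/2}}\lambda\Big(b_i\prod_{c\ne a}P_c+p_i\sum_{c\ne a}B_c\prod_{c'\ne a,c}P_{c'}\Big). \tag{9}$$

By Hoeffding's inequality, w.h.p.

$$|P_a|,\ |B_a|\le\ell/\sqrt L\quad\text{for all }a,\text{ at every message and at }x. \tag{10}$$

At these states $|\partial_iY|\le\lambda^{-1/2}$. Thus $\xi^\nu_i\partial_iG_1(\xi^\nu)\ge1-\theta-\lambda^{-1/2}>0$. At $b$, each term of (9) has a vanishing factor $P_c$, since $d\ge2$. Also $g_i(Z,b)=-\theta p_i$. This proves (a).

**Step 1: separating the target.** Let $Z_\nu$, $\nu\ne\mu$, be the tensors of Lemma 3 for the points $\{\xi^\nu:\nu\ne\mu\}$. They are independent of $(\xi^\mu,x,b,p,\theta)$. Put $Z^\circ=\sum_{\nu\ne\mu}Z_\nu$ and $\Delta=Z-Z^\circ$. By (8), $\|Z_\nu\|^2\le2$ and $\|Z^\circ\|^2\le2M$.

For a uniform point $z$, we have $\mathbb E_z\|\Pi(z)Z^\circ\|^2\le nL^{-d}\|Z^\circ\|^2=O(1)$. The tensor $\Delta$ is an interpolant whose prescribed projections vanish except at $\xi^\mu$ and $b$. Hence (8) and Markov's inequality give, w.h.p.,

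$$\|\Delta\|\le\ell. \tag{11}$$

Since $g_i(Z,\xi^\mu)=\xi_i^\mu$, we can write

$$\partial_iG_1(x)=h_i+\theta p_i+r_i+\partial_iY(x), \tag{12}$$

where

$$h_i=m^d\xi_i^\mu+\sum_{\nu\ne\mu}w_{\nu i},\qquad w_{\nu i}=g_i(Z_\nu,x)-m^dg_i(Z_\nu,\xi^\mu),$$

and $r_i=g_i(\Delta,x)-m^dg_i(\Delta,\xi^\mu)$.

Fix a block $a$ and let $i$ range over it. The field $g_i(S,\cdot)$ involves only the $i$-th slice of $S$, and the squared norms of the slices add up to $\|S\|^2$. By (F2), the mean of $\sum_ir_i^2$ over the noise is at most $d\|\Delta\|^2$. So w.h.p.

$$\sum_ir_i^2\le\ell^3. \tag{13}$$

Write $w_\nu=(w_{\nu i})_i$. W.h.p.

$$\|w_\nu\|^2\le8\ell^{2d}L^{1-d}\ \text{ for all }\nu,\qquad\sum_\nu\langle w_\nu,u\rangle^2\le4\omega L\|u\|^2\ \text{ for all }u\in\mathbb R^L. \tag{14}$$

The first bound is (F1), applied to each slice at the uniform points $x$ and $\xi^\mu$. For the second, note that

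$$\langle w_\nu,u\rangle=\sqrt L\,\langle Z_\nu,\ J_a(x)u-m^dJ_a(\xi^\mu)u\rangle,$$

and apply Lemma 3 to $\hat x_c$ and $\hat\xi^\mu_c$ for one block $c\ne a$.

Negating the first block of $\xi^\nu$ leaves its tangent space unchanged. It therefore negates $Z_\nu$ and changes no other $Z_{\nu'}$. Conditionally on $x$, $\xi^\mu$ and the other messages up to these negations, the $Z_\nu$ are fixed tensors multiplied by independent uniform signs. The events (7) and (14), and the conclusion of Lemma 3, do not depend on these signs.

**Step 2: many fields are weak.** Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(s)=1$ for $|s|\le1-2\delta_0$ and $\psi(s)=0$ for $|s|\ge1-\delta_0$. We estimate $\Psi=L^{-1}\sum_i\psi(h_i)$ over the random signs.

Let $s_i^2=\sum_\nu w_{\nu i}^2$, and let $\mathsf g$ be a standard Gaussian variable. Replace the signs by Gaussians one at a time and use Taylor's formula (Lindeberg's method). This gives

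$$\mathbb E\psi(h_i)=\mathbb E\psi(m^d\xi_i^\mu+s_i\mathsf g)+O\Big(\sum_\nu|w_{\nu i}|^3\Big).$$

As $m^d\le1-2\delta_0$, the first term is at least

$$\Pr(0\le s_i\mathsf g\le1-2\delta_0)=\Omega\big(1/(1+s_i)\big).$$

By (14), the average of $s_i^2$ is at most $8\ell^{2d}$, and the average error term is $O(\ell^{3d}L^{-1/2})$. Jensen's inequality gives $\mathbb E\Psi=\Omega(\ell^{-d})$.

Reversing the $\nu$-th sign changes $\Psi$ by

$$-\frac2L\big\langle w_\nu,(\psi'(h_i))_i\big\rangle+O(\|w_\nu\|^2/L).$$

By (14), the squares of these changes add up to $O(\omega)$. The Efron–Stein inequality gives $\operatorname{Var}\Psi=O(\omega)$. Since $\theta>1-\delta_0$ for large $L$, w.h.p.

$$L^{-1}\#\{i:|h_i|<\theta\}\ge\Psi=\Omega(\ell^{-d}). \tag{15}$$

**Step 3: proof of (b).** The vector $h$ is independent of $(b,p,\theta)$. The density of $\theta$ is at most $\ell$. So the expected fraction of $i$ with $\big||h_i|-\theta\big|\le2\lambda^{-1/2}$ is at most $4\ell\lambda^{-1/2}$, and w.h.p. this fraction is at most $\lambda^{-1/4}$. By (13), at most $\lambda\ell^3$ indices have $|r_i|>\lambda^{-1/2}$.

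It follows from (12) that every $\sigma$ in (b) agrees with

$$\tilde\sigma_i=\operatorname{sign}(h_i+\theta p_i)$$

outside a fraction $2\lambda^{-1/4}$ of the block.

Condition on $h$ and $\theta$. Each $(b_i,p_i)$ is uniform on $\{\pm1\}^2$, and different consecutive pairs of neurons are independent. Almost surely,

$$\mathbb E[p_i\tilde\sigma_i]=\mathbf 1\{|h_i|<\theta\},\qquad\mathbb E[b_i\tilde\sigma_i]=0.$$

Hoeffding's inequality and (15) give $P_a(\sigma)=\Omega(\ell^{-d})$ and $B_a(\sigma)=O(\lambda^{-1/4})$ w.h.p. This holds for each block, so $\sigma$ is marked.

**Step 4: proof of (c).** Apply Lemma 3 to all $nL$ choices of a block and a basis vector. W.h.p. $\sum_\nu g_i(Z_\nu,\sigma)^2\le\omega L$ for all $i$ and $\sigma$. By (F3) for the random signs, and by (11), w.h.p.

$$\max_{i,\sigma}|g_i(Z,\sigma)+\theta p_i|=O(\sqrt\omega\,L+\ell\sqrt L)=o(L/\lambda^2).$$

At a marked state $|B_c|/P_c=o(1)$. So (9) gives

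$$b_i\partial_iY\ge\tfrac12\lambda^{-1}\ell^{-nd}L^{d/2}\ge L/\lambda^2,$$

and this term decides the sign. ∎

### 3.4. Computing an address

For the $j$-th pair $(i,i')$ in block $a$ of $U$, put $y_{a,j}(\sigma)=(\sigma_i-\sigma_{i'})/2$. Let $y(\sigma)=y_1\otimes\dots\otimes y_d$.

We give each message $\xi^\nu$ an *address* $(j_1,\dots,j_d)\in\{1,\dots,L/4\}^d$ such that:

* the addresses are distinct;
* $y_{a,j_a}(\xi^\nu)=1$ for every $a$;
* each pair belongs to at most $L^{d-1}$ addresses.

This can be done greedily, using only the bits in $U$. W.h.p. every message has, in every block, at least $L/20$ indices $j\le L/4$ with $y_{a,j}=1$, since the mean is $L/16$. At most $M/L^{d-1}\le L/40$ pairs of a block are ever full. This leaves at least $(L/40)^d>M$ candidates, so one of them is unused.

Let $\mathbf e^\nu=e_{j_1}\otimes\dots\otimes e_{j_d}$. Let $\chi_i^\nu=1$ if neuron $i$ lies in one of the $d$ pairs of this address, and $\chi_i^\nu=0$ otherwise.

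Write $X(\sigma)=\hat\sigma_1\otimes\dots\otimes\hat\sigma_d$, using the first $d$ blocks of $V$. Let $\mathcal T'$ be the tangent space of order $d$ at $(b_1,\dots,b_d)$. Tensoring with $\hat b_n$ is an isometry that maps $X(\xi^\nu)$ into $\mathcal T(\xi_V^\nu)$ and $\mathcal T'$ into $\mathcal T(b)$. Hence the lines $\mathbb RX(\xi^\nu)$ and the space $\mathcal T'$ satisfy (7). Denote their span by $\mathcal S$.

Let $D_\nu\in\mathcal S$ be the interpolant with $\langle D_\nu,X(\xi^{\nu'})\rangle=\mathbf 1\{\nu=\nu'\}$ and $D_\nu\perp\mathcal T'$. By (8) and duality,

$$\Big\|\sum_\nu u_\nu D_\nu\Big\|^2\le2\sum_\nu u_\nu^2,\qquad\sum_\nu\langle D_\nu,X(\sigma)\rangle^2\le2. \tag{16}$$

Let $\Gamma$ be a standard Gaussian vector in $\mathcal S^\perp$, and let $t=\lambda^2/\sqrt L$. For $i\in U$ define

$$S_i=\sum_\nu\xi_i^\nu(t+\chi_i^\nu)D_\nu,$$

$$\phi_i(\sigma)=\langle S_i,X(\sigma)\rangle+\lambda^2t\,\langle\Gamma,X(\sigma)\rangle+\lambda L^{(d-1)/2}\prod_{a=1}^dP_a(\sigma). \tag{17}$$

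These functions depend only on $\sigma_V$. Put $G_2=\sum_{i\in U}\sigma_i\phi_i$. The middle term of (17) vanishes at every message. At a noisy probe, it will give a common value to all neurons outside the address.

**Proposition 2.** *W.h.p. the following hold.*

*(a) $\xi_i^\nu\phi_i(\xi^\nu)>0$ for all $\nu$ and $i\in U$, and $\nabla G_2(\sigma)=0$ whenever $\sigma_V=b$.*

*(b) All $\phi_i(x)$ are nonzero, and their signs form a state of $U$ with $y=\mathbf e^\mu$.*

*(c) $\phi_i(\sigma)>0$ for all $i\in U$ whenever $\sigma_V$ is marked.*

*Proof.* (a) By (10), the last term of (17) is $o(t)$ at the messages and at $x$. Hence $\xi_i^\nu\phi_i(\xi^\nu)\ge t-o(t)>0$. The first two terms vanish at $b$ together with their gradients, because $S_i,\Gamma\perp\mathcal T'$. So does the last term, which has $d\ge2$ vanishing factors.

(b) By (16), $\|S_i\|^2\le4t^2M+4L^{d-1}\le8t^2L^d$. Let $S_i^\circ$ be the interpolant obtained by dropping the condition at $X(\xi^\mu)$. It is independent of $(\xi_V^\mu,x_V)$, its norm is at most $\|S_i\|$, and

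$$S_i=S_i^\circ+\big(\xi_i^\mu(t+\chi_i^\mu)-\langle S_i^\circ,X(\xi^\mu)\rangle\big)D_\mu.$$

By (F1), w.h.p. both $\langle S_i^\circ,X(x)\rangle$ and $\langle S_i^\circ,X(\xi^\mu)\rangle$ are $O(t\ell^d)$ for all $i$. By (F2), w.h.p. $\langle D_\mu,X(x)\rangle=m^d+O(t)$. Thus, for all $i\in U$,

$$\phi_i(x)=m^d\xi_i^\mu\chi_i^\mu+\lambda^2t\,\langle\Gamma,X(x)\rangle+O(t\ell^d). \tag{18}$$

Given the messages, $b$ and $x$, the variable $\langle\Gamma,X(x)\rangle$ is a centred Gaussian. Its standard deviation is the distance from $X(x)$ to $\mathcal S$. To bound this distance below, put

$$X'=X(x)-\langle X(x),X(\xi^\mu)\rangle X(\xi^\mu).$$

By (F2), w.h.p. $\|X'\|^2=1-m^{2d}+o(1)\ge\delta_0$. By (8), the projection of $X'$ on $\mathcal S$ has squared norm at most

$$2\sum_{\nu\ne\mu}\langle X',X(\xi^\nu)\rangle^2+2\|\operatorname{proj}_{\mathcal T'}X'\|^2.$$

Condition on $X'$. By (F1), the sum over $\nu$ has mean at most $\alpha\|X'\|^2$ and variance $O(L^{-d})$. The last term has mean at most $2dL^{1-d}$. So w.h.p. the squared distance from $X(x)$ to $\mathcal S$ lies in $[\delta_0/2,1]$.

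Consequently, w.h.p. the middle term of (18) has absolute value between $\lambda t$ and $\lambda^3t$. We have $t\ell^d=o(\lambda t)$. We also have $\lambda^3t=o(m^d)$, because $m\ge2N^{-\gamma}$ and $\gamma d<1/2$. Hence the neurons of the address take their values in $\xi^\mu$, and all other neurons of $U$ take the sign of $\langle\Gamma,X(x)\rangle$. For either sign, $y=\mathbf e^\mu$.

(c) By (16), $\|\sum_\nu\xi_i^\nu\chi_i^\nu D_\nu\|^2\le2L^{d-1}$. The bits $\xi_i^\nu$ with $i\in U$ are independent of the $D_\nu$. By (16) and (F3), w.h.p. both $\sum_\nu\xi_i^\nu\langle D_\nu,X(\sigma)\rangle$ and $\langle\Gamma,X(\sigma)\rangle$ are $O(\sqrt L)$ for all $i$ and $\sigma$.

The first two terms of (17) are therefore $O(L^{(d-1)/2}+\lambda^4)$ at every state. At a marked state the last term is at least $\lambda\ell^{-nd}L^{(d-1)/2}$, which dominates them. ∎

### 3.5. Proof of Theorem 2

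We first translate addresses into message bits. The tensors $\mathbf e^\nu$ are distinct basis vectors of a fixed coordinate subspace of dimension $(L/4)^d$. Since $(L/4)^d+M<(L/2)^d$, Lemma 4, applied to one message after another, shows that w.h.p. the $y(\xi^\nu)$ are linearly independent modulo this subspace. For each $j\in W$ we can thus choose a tensor $F_j$ with

$$\langle F_j,y(\xi^\nu)\rangle=\langle F_j,\mathbf e^\nu\rangle=\xi_j^\nu\quad\text{for all }\nu.$$

Put $G_3=\sum_{j\in W}\sigma_j\langle F_j,y(\sigma)\rangle$. As $d\ge2$, the gradient of $G_3$ vanishes when all neurons of $U$ equal $+1$.

Next we let $W$ restore the whole message. Lemma 2 gives a tensor $Z^W$ with $\Pi(\xi_W^\nu)Z^W=\tau(\xi_W^\nu)$ for all $\nu$. Let $X^W$ be the analogue of $X$ on $W$. Lemma 4 gives tensors $F_i'$, $i\notin W$, with $\langle F_i',X^W(\xi^\nu)\rangle=\xi_i^\nu$ for all $\nu$. Put

$$G_4=L\langle Z^W,\tau(\sigma_W)\rangle,\qquad G_5=\sum_{i\notin W}\sigma_i\langle F_i',X^W(\sigma)\rangle,$$

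$$G=G_1+\eta G_2+\eta^2G_3+\eta^3G_4+\eta^4G_5.$$

There are finitely many states. We can therefore choose $\eta>0$ so small that $\partial_iG(\sigma)$ has the sign of the first nonzero number among $\partial_iG_1(\sigma),\dots,\partial_iG_5(\sigma)$, whenever there is one.

Apart from $\theta\langle p,\sigma_V\rangle$, the polynomial $G$ is homogeneous and multilinear of degree $n$. Lemma 1 gives an energy (3) whose fields obey the same sign rule. This energy is the output of the storage rule. Its construction has not used $\mu,x,\delta,\delta_0$ or $\gamma$.

Assume the conclusions of Propositions 1 and 2.

*Stability.* At $\xi^\nu$, the sign of the field is decided by $G_1$ on $V$, by $G_2$ on $U$, by $G_3$ on $W$, and by $G_5$ elsewhere. Each deciding field is nonzero and has the sign $\xi_i^\nu$. So $\xi^\nu$ is a strict local minimum of $H$.

*First update.* By part (b) of both propositions, $T(x)$ is marked on $V$ and has $y=\mathbf e^\mu$ on $U$.

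*Second update.* By part (c) of both propositions, $T^2(x)$ equals $b$ on $V$ and $+1$ on $U$. For $j\in W$ the deciding field is $\partial_jG_3=\langle F_j,\mathbf e^\mu\rangle=\xi_j^\mu$. So $T^2(x)$ agrees with $\xi^\mu$ on $W$.

*Third update.* At $T^2(x)$, the gradients of $G_1$, $G_2$ and $G_3$ vanish. The deciding field is $\partial_iG_4=\xi_i^\mu$ for $i\in W$, and $\partial_iG_5=\xi_i^\mu$ for $i\notin W$. Hence $T^3(x)=\xi^\mu$. ∎

## 4. Related works

### 4.1. Capacities of Hopfield networks and DAM networks

For the Hebbian Hopfield network, McEliece et al. [7] obtained exact retrieval at loads of order $N/\ln N$. Komlós and Paturi [8] showed that at such loads a linear number of arbitrary errors is corrected in $O(\log\log N)$ synchronous updates. For degree $n$, Newman [9] reached order $N^{n-1}$ by tolerating a fraction of wrong bits. Demircigil et al. [10] proved exact stability at order $N^{n-1}/\ln N$ for a close variant of (1).

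More recently, Mimura et al. [11] described the synchronous dynamics of (1) at loads of order $N^{n-1}$ by generating functional analysis. In that regime a residual error remains. Gaikwad [12] gave convergence bounds of $O(\log N)$ asynchronous sweeps under an interference condition, which is verified there for random messages at loads of order $N^{n-1}/(\log N)^n$.

With freely chosen weights, Venkatesh and Baldi [5] determined the fixed-point capacity of higher-order threshold networks, building on Cover [4]. This is the closest earlier result of the optimal order for exact storage, but it does not address retrieval from noisy probes. To our knowledge, Theorem 2 is the first result to combine that order with exact retrieval in a bounded number of updates.

### 4.2. Other related works

Interpolation of least norm is the idea behind the pseudo-inverse rule [13,14], which has also been proposed for higher-order networks [15]. We interpolate the gradient of a single polynomial, so that the network has an energy. The matrix in Lemma 2 is known in tensor decomposition as Terracini's matrix [16].

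Retrieval through a sparse internal code goes back to Kanerva [17] and to Baum, Moody and Wilczek [18], where the code occupies a separate layer. Here the neurons holding the code must end up holding message bits, which is why Section 3.3 is needed. Lemma 4 iterates an observation of Odlyzko [19]. Stronger independence results for random tensors appear in [20].

## 5. Conclusion

For every $n\ge3$, $k\ge3$ and fixed $\delta<1/2$, the optimal $k$-step capacity for uniformly random messages has order $N^{n-1}$, with constants independent of $k$ and $\delta$. The logarithm and the noise factor in (2) are therefore not limitations of degree-$n$ energies.

The result is asymptotic. The constant $c_n$ is small, and the weights have widely separated magnitudes. The retrieval guarantee concerns synchronous updates and a random probe of a given message, rather than every state in a Hamming ball. We have not determined the leading constant, whether two updates can suffice, or whether a bounded number of updates suffices when $n=2$.

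## Appendix A. Proof of Lemma 1

Write the degree-$n$ part of $G$ as $G'=\sum_I\sigma_{i_1}\cdots\sigma_{i_d}f_I(\sigma)$, where $I=\{i_1,\dots,i_d\}$ ranges over the $d$-subsets of the neurons and each $f_I$ is a linear form. On $\{\pm1\}^N$, as $\kappa\to0$,

$$\sum_{s\in\{\pm1\}^d}\Big(\sum_{a=1}^ds_a\sigma_{i_a}+\kappa s_1\cdots s_df_I(\sigma)\Big)^n=\text{const}+\kappa\,2^dn!\,\sigma_{i_1}\cdots\sigma_{i_d}f_I(\sigma)+O(\kappa^2).$$

Sum over $I$ and add $\kappa2^dn!(G-G')$. This gives an energy (3) with $-H=\text{const}+\kappa2^dn!\,G+O(\kappa^2)$. A sufficiently small $\kappa>0$ preserves the signs of all nonzero fields. ∎

## Appendix B. Proof of Lemma 2

Let $\pi^\nu$ be the projections onto independent uniform sign vectors in $\mathbb R^L$. For a nonempty word $\boldsymbol\nu=(\nu_1,\dots,\nu_s)$ with $v$ distinct letters, put $\rho(\boldsymbol\nu)=\mathbb E\operatorname{tr}(\pi^{\nu_1}\cdots\pi^{\nu_s})$. We claim that

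$$0\le\rho(\boldsymbol\nu)\le L^{1-v}. \tag{B.1}$$

View the word as a closed walk with $s$ edges on $v$ vertices, and expand the inner products in the trace. Then $L^s\rho$ counts the labellings of the edges by $\{1,\dots,L\}$ in which each label occurs an even number of times at each vertex, with loops counted twice. Fix a spanning tree. The labels outside the tree determine those on the tree, by removing leaves one at a time. So there are at most $L^{s-v+1}$ labellings, proving (B.1).

Write $t_\nu=\sum_aJ_a(z^\nu)u_a^\nu$ with $u_a^\nu\perp z_a^\nu$ for $a\ge2$. Then $\|t_\nu\|^2=\sum_a\|u_a^\nu\|^2$. Let $\mathcal B_{ac}$ be the block matrix with blocks $J_a(z^\nu)^\top J_c(z^{\nu'})$ for $\nu\ne\nu'$ and zero diagonal blocks. To obtain (7), it suffices to show that $\|\mathcal B_{ac}\|\le1/(2n)$ for all $a,c$.

Put $Q_a^\nu=J_a(z^\nu)J_a(z^\nu)^\top$ and $q=\lceil\ell^2\rceil$. Then

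$$\operatorname{tr}(\mathcal B_{ac}\mathcal B_{ac}^\top)^q=\sum_{\boldsymbol\nu}\operatorname{tr}\big(Q_a^{\nu_1}Q_c^{\nu_2}\cdots Q_a^{\nu_{2q-1}}Q_c^{\nu_{2q}}\big),$$

where cyclically adjacent letters are distinct. The operator $Q_a^\nu$ is the identity on factor $a$ and a rank-one projection on each other factor. So each expected trace is a product over the $n$ independent factors.

Every factor outside $\{a,c\}$ contributes $\rho(\boldsymbol\nu)$, and there is at least one such factor because $n\ge3$. If $a=c$, factor $a$ contributes $L$. If $a\ne c$, factors $a$ and $c$ see the even and odd subwords, and together contribute at most $L^{2-v}$. Keep one copy of $\rho(\boldsymbol\nu)$ and bound the others by (B.1). In both cases the expected trace is at most $L^{d-(d-1)v}\rho(\boldsymbol\nu)$.

Grouping words by their pattern of equal letters gives

$$\mathbb E\operatorname{tr}(\mathcal B_{ac}\mathcal B_{ac}^\top)^q\le L^d\sum_{\text{patterns}}(\alpha L)^v\rho(\boldsymbol\nu).$$

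We compare this sum with a moment of an ordinary Gram matrix. Let $\Xi$ be an $L\times K'$ matrix of independent signs, where $K'=\lfloor2\alpha L\rfloor$, and put $\mathcal W=\Xi^\top\Xi/L-I$. Summing over the same patterns,

$$\mathbb E\operatorname{tr}\mathcal W^{2q}=\sum_{\text{patterns}}K'(K'-1)\cdots(K'-v+1)\rho(\boldsymbol\nu)\ge\sum_{\text{patterns}}(\alpha L)^v\rho(\boldsymbol\nu)$$

for large $L$.

By [21, Theorem 4.6.1], all singular values of $\Xi$ lie within $C(\sqrt{K'}+r)$ of $\sqrt L$ with probability at least $1-2e^{-r^2}$, where $C$ is absolute. Taking $r=\sqrt{\alpha L}$ and $\alpha$ small gives $\|\mathcal W\|\le1/(4n)$, except with probability $2e^{-\alpha L}$. Always $\|\mathcal W\|\le L$. Markov's inequality now gives

$$\Pr\big(\|\mathcal B_{ac}\|>1/(2n)\big)\le L^{d+1}\big(4^{-q}+2(2nL)^{2q}e^{-\alpha L}\big)\to0.\qquad∎$$

## Appendix C. Proof of Lemma 3

Let $E$ act as $uu^\top$ on factor $c$ and as the identity on the other factors. Put $\Lambda=\sum_\nu\tau(z^\nu)\tau(z^\nu)^\top$. It suffices to show that $\|EA^+\Lambda^{1/2}\|^2\le\omega$.

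Let $s=\lceil\sqrt\ell\,\rceil$ and $q=d+4$. We first prove that, uniformly for $0\le j\le s$,

$$\mathbb E\operatorname{tr}(EA^j\Lambda A^j)^q\le L^{d-q+o(1)}. \tag{C.1}$$

Expand each $\Lambda$, and expand each $A$ by (6). Group the terms by the types of their operators and the pattern of equal indices. Counted with the absolute values of their coefficients, there are $\exp(O(s\ln s))=L^{o(1)}$ groups.

Consider a term with $v$ distinct indices, of which $v_*$ occur in a copy of $\Lambda$. Let $v_a$ be the number of distinct indices whose projections appear on factor $a$. Every index appears on at least $d$ factors, and those from $\Lambda$ appear on all $n$. Thus

$$\sum_av_a\ge dv+v_*.$$

By (B.1), each factor $a\ne c$ contributes at most $L^{1-v_a}$.

On factor $c$, the trace is a product of $q$ expressions $u^\top\pi\cdots\pi u$, each containing an index from $\Lambda$. Suppose they contain $r$ projections in total. Their expansion has the prefactor $L^{-r}$. It has $r-q$ inner edges, coming from inner products of sign vectors, and $2q$ end edges, weighted by coordinates of $u$. The inner edges form a graph on $v_c$ vertices with at most $v_*$ components.

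Given the end labels, the argument for (B.1) applies to a spanning forest. It leaves at most $L^{r-q-v_c+v_*}$ inner labellings with nonzero expectation. Such a labelling exists only if each value occurs an even number of times among the end labels. The end labels can then be paired, so their total absolute weight is at most $(2q-1)!!\,\|u\|^{2q}=O(1)$. Factor $c$ therefore contributes $O(L^{-q-v_c+v_*})$.

The expectation of the term is thus $O(L^{d-q-dv})$. Its group contains at most $K^v\le L^{dv}$ terms, which proves (C.1).

By Markov's inequality, outside an event of probability $L^{-3+o(1)}$ we have $\|EA^j\Lambda^{1/2}\|\le L^{-1/(2q)}$ for all $j\le s$. Now assume (7). On the range of $A$, which contains the range of $\Lambda$, the operator $A^+$ differs from $\sum_{j=0}^s(I-A)^j$ by at most $2^{-s}$ in norm. Also $\|\Lambda\|\le3/2$. Expanding the powers of $I-A$ gives

$$\|EA^+\Lambda^{1/2}\|\le2^{s+1}L^{-1/(2q)}+2^{1-s}\le\sqrt\omega$$

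for large $L$. ∎

## Appendix D. Proof of Lemma 4

We show by induction on $d\ge1$ that a subspace $\mathcal E$ containing the product with probability above $d2^{-L/2}$ has dimension at least $(L/2)^d$.

A vector in an $r$-dimensional subspace of $\mathbb R^L$ is determined by $r$ suitable coordinates. Such a subspace therefore contains $y_1$ with probability at most $2^{r-L}$. This settles $d=1$.

For $d>1$, put $\mathcal E_u=\{S:u\otimes S\in\mathcal E\}$. Call $u$ good if $\mathcal E_u$ contains $y_2\otimes\dots\otimes y_d$ with probability above $(d-1)2^{-L/2}$. Then $y_1$ is good with probability above $2^{-L/2}$, so there are $L/2$ linearly independent good vectors. Their spaces $u\otimes\mathcal E_u$ form a direct sum inside $\mathcal E$. By induction, each has dimension at least $(L/2)^{d-1}$. ∎
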